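# One Conjugate Label Is Worth Seven Hard Labels: A Universal Low-Temperature Limit of GD for Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be adapted at test time by running gradient descent (GD) on pseudo-labeled samples. Conjugate labels do this better than hard labels in experiments, but the known separation concerns a binary linear model under square loss, with noiseless data. We compare pseudo-labels for multi-class neural networks, arbitrary smooth data densities and finite batches, in the limit of low temperature. Under a generic regularity condition, every pseudo-labeling rule in a broad class yields the same diffusion, whose drift lowers the density of samples on the decision boundary. The rule enters only through two one-dimensional integrals. Under cross-entropy, hard labels consequently need $72(2\log 2-1)/(\pi^2-6)\approx 7.19$ times as many samples as conjugate labels to produce the same trajectory in law, whatever the network, the data and the number of classes. For losses with a unimodal link the factor lies between 4 and 16, and both bounds are sharp. For binary linear models, GD with any fixed step size reaches the limit by itself. We find its long-run law, and we identify step sizes at which hard labels fall to chance while conjugate labels improve on the source model.

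## 1 Introduction

In test-time adaptation, a model trained on a source domain receives unlabeled samples from a new domain and must improve using those samples alone. The usual method assigns a pseudo-label to each sample and takes a GD step on the resulting loss, as in Algorithm 1. Common choices are hard labels (Lee, 2013), robust labels (Rusak et al., 2021), and the conjugate labels of Goyal et al. (2022). Under cross-entropy, conjugate labels give the entropy minimization of Wang et al. (2021). Goyal et al. found that conjugate labels outperform the other choices on multi-class benchmarks.

Wang & Wibisono (2023) asked why. For a binary Gaussian model under square loss, they proved that population GD with conjugate labels finds the optimal direction, and that hard labels fail on noiseless data. For logistic and exponential loss they obtained logarithmic rates for both labels, again without noise, and suggested that the tails of the losses explain the gap in their simulations. They left open the cases of several classes, finite samples and other pseudo-labels.

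Other analyses do not settle the question. Chen et al. (2020) and Frei et al. (2022) prove convergence of projected or normalized GD in binary mixtures. Takahashi (2022) and Javanmard et al. (2025) study repeated retraining of binary linear classifiers in high dimension. Zhou et al. (2026) bound the cost of adaptation under assumptions on the quality of the proxy gradient. We know of no earlier comparison of sample costs that applies to multi-class networks.

We give an exact comparison at low temperature, that is, for confident models.

- **Universality (Theorem 1).** For every admissible rule, Algorithm 1 converges to the diffusion $dW=-\nabla P\,ds+\sqrt{\lambda\Sigma}\,dZ$. Here $P$ is the density of the margin at zero. Neither $P$ nor $\Sigma$ depends on the rule.
- **Exchange rate (Theorem 2).** At equal noise level $\lambda$, hard labels consume $\kappa$ times as many samples as conjugate labels, where $\kappa$ depends only on the training loss. An advantage remains after the temperatures are retuned to match the mean updates to the next order (Proposition 2). With two classes and such matching, no rule is more than 1.70 times as efficient as entropy minimization (Proposition 3).
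- **Fixed step size (Theorem 3, Proposition 4).** For binary linear models no limit in the temperature is needed, since the same exchange rate holds as $t\to\infty$. Under Gaussian model we compute the limiting law of the direction and the critical step size at which adaptation destroys the classifier.

In this regime the two labels move the model in the same mean direction, and conjugate labels have the advantage because they estimate that direction with less noise.

> **Algorithm 1: Test-time adaptation with a rule $g$**
>
> **Given:** a source model $w_1$ with logits $h_w(x)\in\mathbb R^K$, a temperature $\tau$, a step size $\eta$, and a batch size $n$.
>
> **For** $t=1,2,\dots$, draw fresh samples $x_{t,1},\dots,x_{t,n}$ from the new domain and set
> $$w_{t+1}=w_t+\frac{\eta\tau}{n}\sum_{i=1}^n G_\tau(w_t;x_{t,i}),\qquad G_\tau(w;x):=\sum_{j=1}^K g_j\!\left(\frac{h_w(x)}{\tau}\right)\nabla_w h_{w,j}(x).$$

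When $g=-\nabla\psi$, this is GD with learning rate $\eta\tau^2$ on the self-training loss $\psi(h_w(x)/\tau)$. The case $\tau=n=1$ is the algorithm of Wang & Wibisono (2023).

## 2 Preliminaries

Let the training loss at logits $z$ be $f(z)-y^\top z$. We take $f$ to be convex, $C^2$ and symmetric, with $f(z+a\mathbf 1)=f(z)+a$. Cross-entropy is the case $f(z)=\log\sum_j e^{z_j}$.

**Hard labels:** Substituting the predicted class for $y$ gives the rule
$$g^{\rm hard}(z)=e_{\arg\max z}-\nabla f(z).$$

**Conjugate labels (Goyal et al., 2022):** Substituting $y=\nabla f(z)$ gives the self-training loss $f(z)-z^\top\nabla f(z)$, and hence the rule
$$g^{\rm conj}(z)=\nabla^2f(z)\,z.$$

**Admissible rules:** These formulas make sense for any number of classes. In general, a rule is a family of measurable maps $g^k:\mathbb R^k\to\mathbb R^k$ for $1\le k\le K$, and Algorithm 1 uses $g=g^K$. We call the rule *admissible* if the following hold at all $z$ with a unique largest entry.

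1. *Symmetry.* Each $g^k$ commutes with permutations, is unchanged when a constant is added to all logits, and has entries that sum to zero.
2. *Locality.* There are $C,c>0$ such that, for $z_1>z_2\ge\dots\ge z_k$,
$$\big\|g^k(z_1,\dots,z_k)-\big(g^{k-1}(z_1,\dots,z_{k-1}),0\big)\big\|\le Ce^{-c(z_1-z_k)}.$$
3. *Self-reinforcement.* The odd function $\gamma$ defined by $g^2(u,0)=(\gamma(u),-\gamma(u))$ is nonnegative for $u>0$ and is not almost everywhere zero.

Ties for the largest logit will have probability zero. To an admissible rule we attach its *signal*, *noise* and *efficiency*:
$$A:=\int_0^\infty u\,\gamma(u)\,du,\qquad B:=\int_0^\infty\gamma(u)^2\,du,\qquad \mathcal E:=\frac{A^2}{B}.$$
The *link* of a training loss is $\sigma(u):=\partial_1f(u,0)$, computed with two classes. For $u>0$ we have $\gamma^{\rm hard}(u)=1-\sigma(u)$ and $\gamma^{\rm conj}(u)=u\sigma'(u)$.

**Table 1:** Some admissible rules, with derivations in Appendix A. For cross-entropy, $\sigma(u)=1/(1+e^{-u})$.

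| Loss | Label | $\gamma(u)$, $u>0$ | $A$ | $B$ | $\mathcal E/\mathcal E^{\rm hard}$ |
|---|---|---|---|---|---|
| Cross-entropy | Hard | $1-\sigma(u)$ | $\pi^2/12$ | $\log2-1/2$ | 1 |
| Cross-entropy | Robust (exponent 1) | $\sigma'(u)$ | $\log 2$ | $1/12$ | 1.65 |
| Cross-entropy | Conjugate | $u\sigma'(u)$ | $\pi^2/6$ | $(\pi^2-6)/36$ | 7.19 |
| Exponential ($K=2$) | Hard | $e^{-u}$ | $1$ | $1/2$ | 1 |
| Exponential ($K=2$) | Conjugate | $\operatorname{sech}u\tanh u$ | $\pi/2$ | $1/3$ | 3.70 |

## 3 Theoretical framework: regular models

Test samples have a density $p$ on $\mathbb R^d$. Nothing is assumed about their true labels. We treat two settings together.

**Linear models:** The logits are affine in $x$, with coefficients that are smooth in $w$. The density $p$ is a Schwartz function, for example any finite mixture of Gaussians. A parameter $w$ is *regular* if the vectors $\nabla_x(h_{w,j}-h_{w,K})$, $j<K$, are linearly independent.

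**Networks:** The density $p$ is smooth with compact support, and the model is piecewise smooth in the following sense. There are finitely many smooth functions $a_{\alpha,i}(w,x)$ and $h^\alpha(w,x)$ such that, for every $w$:

- the open cells $\{x:a_{\alpha,i}>0\ \forall i\}$ are disjoint;
- the closed cells $\{x:a_{\alpha,i}\ge0\ \forall i\}$ cover $\mathbb R^d$;
- $h_w=h^\alpha(w,\cdot)$ on closed cell $\alpha$.

A smooth network has one cell. For a ReLU network, $\alpha$ is an activation pattern and the $a_{\alpha,i}$ are the signed pre-activations computed under that pattern.

For $x$ in closed cell $\alpha$, let $I=\{i:a_{\alpha,i}=0\}$, let $S$ be the set of classes with the largest logit, and fix $k\in S$. A parameter $w$ is *regular* if, for every $\alpha$ and every such $x\in\operatorname{supp}p$, the vectors
$$\nabla_xa_{\alpha,i}\quad(i\in I),\qquad \nabla_x(h^\alpha_j-h^\alpha_k)\quad(j\in S\setminus\{k\})$$
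are linearly independent.

The set $U$ of regular parameters is open. It has full measure for smooth and ReLU networks in which each logit and each ReLU unit has its own bias. Both facts are checked in Appendix B. For a smooth invertible feature map followed by a fixed regular linear head, every parameter is regular.

Let $\Delta_w(x)$ be the *margin*, the largest logit minus the second largest. The limit will be described by
$$P(w):=\lim_{\delta\downarrow0}\frac{\Pr(\Delta_w\le\delta)}{\delta},\qquad \Sigma(w):=\lim_{\delta\downarrow0}\frac{\mathbb E\big[\nabla_w\Delta_w\nabla_w\Delta_w^\top\,\mathbf 1\{\Delta_w\le\delta\}\big]}{\delta}.$$
We use regularity only through the next lemma, which is proved in Appendix B. Write $J=\partial_wh_w(x)$. For a set $S$ of classes, let $\mathbb R^S_0$ be the vectors in $\mathbb R^S$ with sum zero, and let $z_S\in\mathbb R^S_0$ be the logits in $S$ minus their mean.

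**Lemma 1.** *Near any regular parameter there are $\delta>0$ and finitely many charts $(\chi,S)$, where $S$ is a set of classes and the weights $\chi(w,x)\ge0$ sum to one almost surely, with the following properties.*

*(a) Where $\chi>0$, every logit outside $S$ is at least $\delta$ below every logit in $S$.*

*(b) For every polynomial $Q$, the measure $\mathbb E[\chi\,Q(J);\,z_S\in dz]$ on $\mathbb R^S_0$ has a density that is smooth in $(w,z)$. The density and its derivatives decay faster than any power of $\|z\|$, uniformly in $w$.*

**Related works on the decision boundary:** The idea that entropy minimization seeks a boundary of low density goes back to Grandvalet & Bengio (2004) and Chapelle & Zien (2005). Ben-David et al. (2009) study the estimation of such hyperplanes.

In supervised learning with noiseless labels and Gaussian inputs, Sclocchi & Wyart (2024) and Kühn et al. (2026) derive one-third power laws from a thin layer around the boundary. Kühn et al. use a reduction to pairs of classes, and the constant $2\log2-1$ appears in their noise term. That work is the closest to ours in technique. It concerns a linear model in a high-dimensional limit with symmetric classes, and it does not involve pseudo-labels.

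Diffusion approximations of stochastic GD for a fixed loss are standard (Li et al., 2017). Here the loss becomes singular in the limit, and the main task is to identify the limiting coefficients.

## 4 (Universality) GD with any admissible pseudo-label

**Proposition 1.** *The functions $P$ and $\Sigma$ exist and are smooth on $U$. For every admissible rule, as $\tau\to0$ and uniformly on compact subsets of $U$,*
$$\mathbb E\,G_\tau=-\tau^2A\,\nabla P+O(\tau^3),\qquad \mathbb E\,G_\tau G_\tau^\top=\tau B\,\Sigma+O(\tau^2),\qquad \mathbb E\|G_\tau\|^4=O(\tau).$$

Samples whose top three logits are within $O(\tau)$ of each other have probability of order $\tau^2$, which is the order of the whole mean update. Their contribution depends on more of the rule than $\gamma$. The proof shows that it cancels at this order, although neither the model nor the data is symmetric.

*Proof.* It suffices to work near one regular parameter, with the charts of Lemma 1. In a chart, relabel the classes so that $S=\{1,\dots,k\}$. By locality and Lemma 1(a), replacing $g^K$ by $g^k(z_S)$ costs $O(e^{-c\delta/\tau})$. In particular, charts with $k=1$ are negligible, since $g^1=0$.

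**Step 1: folding.** Let $F_j(z)$ be the vector-valued density in Lemma 1(b) associated with $\nabla_wh_{w,j}$. The chart contributes $\int\sum_jg^k_j(z/\tau)F_j(z)\,dz$ to $\mathbb EG_\tau$. Let a permutation $\omega$ act by $(\omega z)_{\omega(j)}=z_j$. By symmetry of the rule, the contribution equals
$$\int_{z_1>\dots>z_k}\sum_jg^k_j(z/\tau)\,\tilde F_j(z)\,dz,\qquad \tilde F_j(z):=\sum_\omega F_{\omega(j)}(\omega z).$$
Composing $\omega$ with the transposition of $i$ and $j$ shows that
$$\tilde F_i(z)=\tilde F_j(z)\quad\text{whenever }z_i=z_j.\tag{1}$$

**Step 2: the mean.** Use the gaps $u_i=z_i-z_{i+1}>0$ as coordinates, absorbing the constant Jacobian into $\tilde F$. Write $g^k=\sum_{l=2}^k\Gamma^l$, where $\Gamma^l=g^l-g^{l-1}$ and vectors are padded with zeros. The vector $\Gamma^l$ depends only on $u_1,\dots,u_{l-1}$ and has norm at most $Ce^{-c(u_1+\dots+u_{l-1})}$. It is supported on the first $l$ entries, and these sum to zero. After rescaling the first $l-1$ gaps, its contribution is
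$$\tau^{l-1}\int_{(0,\infty)^{k-1}}\sum_{j\le l}\Gamma^l_j(u_1,\dots,u_{l-1})\,\tilde F_j(\tau u_1,\dots,\tau u_{l-1},u_l,\dots,u_{k-1})\,du.\tag{2}$$

By the decay of $\Gamma^l$ and $\tilde F$, the integral is smooth in $\tau\in[0,1]$. At $\tau=0$, equation (1) gives $\tilde F_1=\dots=\tilde F_l$, so the integral vanishes. Thus (2) is $O(\tau^l)$, and all terms with $l\ge3$ are $O(\tau^3)$.

For $l=2$ the integrand is $\gamma(u_1)(\tilde F_1-\tilde F_2)(\tau u_1,u_2,\dots)$, so (2) equals
$$\tau^2A\int\partial_{u_1}(\tilde F_1-\tilde F_2)(0,u_2,\dots,u_{k-1})\,du_2\cdots du_{k-1}+O(\tau^3).$$
Summing over the charts and keeping one more Taylor term gives
$$\mathbb EG_\tau=\tau^2A\,b(w)+\tau^3b_g(w)+O(\tau^4),\tag{3}$$
where $b$ is smooth and does not depend on the rule.

**Step 3: higher moments.** For each ordering of the logits in a chart, the margin is the coordinate $u_1$ and its gradient is linear in $J$. Integrating out the other gaps shows that the measures $\Pr(\Delta\in du)$ and $\mathbb E[\nabla\Delta\nabla\Delta^\top;\Delta\in du]$ have densities on $[0,\delta)$ that are smooth in $(w,u)$. Their values at $u=0$ are $P$ and $\Sigma$. Hence, for every bounded and exponentially decaying function $\phi$,
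$$\mathbb E\,\phi(\Delta/\tau)=\tau P\!\int_0^\infty\!\phi+O(\tau^2),\qquad \mathbb E\big[\phi(\Delta/\tau)\nabla\Delta\nabla\Delta^\top\big]=\tau\Sigma\!\int_0^\infty\!\phi+O(\tau^2).\tag{4}$$

Let $\Delta'$ be the largest logit minus the third largest, with $\Delta'=\infty$ if $K=2$. In a chart, either $\Delta'=u_1+u_2$ or $\Delta'\ge\delta$. Therefore, for any $c>0$ and with the Frobenius norm on $J$,
$$\mathbb E\big[(1+\|J\|^4)e^{-c\Delta/\tau}\big]=O(\tau),\qquad\mathbb E\big[(1+\|J\|^4)e^{-c\Delta'/\tau}\big]=O(\tau^2).\tag{5}$$
Locality gives $G_\tau=\gamma(\Delta/\tau)\nabla\Delta+O(\|J\|e^{-c\Delta'/\tau})$. The claims about the second and fourth moments follow from (4) and (5).

**Step 4: identifying $b$.** Since $b$ is the same for all rules, we may compute it for entropy minimization. There $g=-\nabla H$, where $H$ is the entropy of the softmax. Let $H_2(u)$ be the entropy for two logits with gap $u$. Then $\int_0^\infty H_2=A$ by integration by parts, and $H(h_w/\tau)=H_2(\Delta/\tau)+O(e^{-c\Delta'/\tau})$ by Appendix A. By (4) and (5),
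$$L_\tau(w):=\frac{\mathbb E\,H(h_w(x)/\tau)}{\tau A}\longrightarrow P(w).$$
The logits are locally Lipschitz in $w$ with an integrable constant, and at a regular $w$ they are differentiable for almost every $x$. We may therefore differentiate under the expectation, which gives $\nabla L_\tau=-\mathbb EG_\tau/(\tau^2A)\to-b$. Both limits are locally uniform, so $b=-\nabla P$. ∎

To pass from moments to trajectories we use two results of Stroock & Varadhan (1979, Theorems 5.2.3 and 11.2.3).

- A positive semidefinite matrix function with bounded second derivatives has a Lipschitz square root.
- Consider Markov chains whose starting points converge and whose increments $\zeta$ from state $w$ satisfy, locally uniformly as $\varepsilon\to0$,
$$\varepsilon^{-1}\mathbb E\zeta\to b(w),\qquad\varepsilon^{-1}\mathbb E\zeta\zeta^\top\to a(w),\qquad\varepsilon^{-1}\mathbb E\|\zeta\|^4\to0.$$
If $b$ and $a^{1/2}$ are bounded and Lipschitz, then the chains, interpolated linearly with time step $\varepsilon$, converge in law to the diffusion with drift $b$ and covariance $a$.

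We say that paths converge *inside $U$* if the following holds for every compact $D\subset U$ and every $T$. Expectations converge for all bounded continuous functionals of the path on $[0,T]$ that vanish on paths leaving $D$. If the limit stays in $U$ for all time, this is ordinary convergence in law.

**Theorem 1 (Universality).** *Fix an admissible rule, $\eta>0$ and $n\ge1$, and set*
$$\varepsilon:=\eta A\tau^3,\qquad\lambda:=\frac{\eta B}{nA}.$$
*Let $\tau\to0$ and $w_1\to w_0\in U$. The iterates of Algorithm 1, interpolated with time step $\varepsilon$, converge inside $U$ to the solution of*
$$dW_s=-\nabla P(W_s)\,ds+\sqrt{\lambda\,\Sigma(W_s)}\,dZ_s,\qquad W_0=w_0,\tag{6}$$
*where $Z$ is a standard Brownian motion. The number of samples used to reach time $s$ is asymptotically*
$$\frac{s}{\lambda\,\tau^3\,\mathcal E}.\tag{7}$$

*Proof.* By Proposition 1 and independence within a batch, the increment $\zeta$ satisfies
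$$\mathbb E\zeta=-\varepsilon\nabla P+O(\tau^4),\qquad\mathbb E\zeta\zeta^\top=\varepsilon\lambda\Sigma+O(\tau^4),\qquad\mathbb E\|\zeta\|^4=O(\tau^5).$$
Given a compact $D\subset U$, multiply the increments by a smooth cutoff $\chi(w)$ that equals one on $D$ and has compact support in $U$. The two quoted results apply to the modified chain, with drift $-\chi\nabla P$ and covariance $\lambda\chi^2\Sigma$. The modified chain and diffusion agree with the original ones until they leave $D$, which proves the convergence. Reaching time $s$ takes $s/\varepsilon$ batches, and $ns/\varepsilon$ equals (7). ∎

## 5 (Exchange rate) Conjugate labels versus hard labels

### 5.1 At the same temperature

The rule, the step size and the batch size enter (6) only through $\lambda$. By (7), two rules that produce the same diffusion use samples in inverse proportion to their efficiencies, however the step and batch sizes are chosen. We therefore define the *exchange rate* of a training loss as
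$$\kappa:=\mathcal E^{\rm conj}/\mathcal E^{\rm hard}.$$

**Theorem 2 (Exchange rate).** *Suppose that the hard and conjugate rules of a training loss are admissible.*

*(a) We have $A^{\rm conj}=2A^{\rm hard}$. At equal batch size, conjugate labels with step size $\eta$ and hard labels with step size $2\eta/\kappa$ have the same limit (6). Hard labels use $\kappa$ times as many samples to reach each time $s$.*

*(b) If the link is unimodal, meaning that $\sigma'$ is nonincreasing on $(0,\infty)$, then $4\le\kappa\le16$. Neither bound can be improved.*

*(c) For cross-entropy,*
$$\kappa=\frac{72\,(2\log2-1)}{\pi^2-6}=7.187\ldots$$

*Proof.* (a) Put $q=1-\sigma$. Integration by parts gives
$$A^{\rm conj}=\int_0^\infty u^2\sigma'=2\int_0^\infty uq=2A^{\rm hard}.$$
Thus $\kappa=4B^{\rm hard}/B^{\rm conj}$, and the two step sizes give the same $\lambda$. Theorem 1 gives the rest.

(b) The upper bound is Hardy's inequality. Explicitly,
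$$B^{\rm hard}=\int_0^\infty q^2=2\int_0^\infty q\cdot u\sigma'\le2\sqrt{B^{\rm hard}B^{\rm conj}},$$
so $B^{\rm hard}\le4B^{\rm conj}$.

For the lower bound, monotonicity lets us write $\sigma'(u)=\int\mathbf 1\{u<a\}\,\varrho(da)$ for a positive measure $\varrho$. Then $q(u)=\int(a-u)_+\,\varrho(da)$. For $a\le b$,
$$\int_0^\infty(a-u)_+(b-u)_+\,du=\frac{a^2b}2-\frac{a^3}6\ \ge\ \frac{a^3}3=\int_0^\infty u^2\,\mathbf 1\{u<a\}\mathbf 1\{u<b\}\,du.$$
Integrating against $\varrho(da)\varrho(db)$ yields $B^{\rm hard}\ge B^{\rm conj}$.

For sharpness take $K=2$. The ratio $B^{\rm hard}/B^{\rm conj}$ tends to one as $\varrho$ concentrates at a point. At the other extreme, let $q(u)$ be proportional to the convex function $(u+\delta)^{-1/2}e^{-u}$, normalized by $q(0)=1/2$. Up to a common factor, $B^{\rm hard}=\log(1/\delta)+O(1)$ and $B^{\rm conj}=\frac14\log(1/\delta)+O(1)$. The ratio therefore tends to four as $\delta\to0$.

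(c) Substitute the values in Table 1. ∎

### 5.2 After retuning the temperature

Raising the temperature reduces the relative noise of any rule, but it also changes the mean update through the higher-order terms in (3). A fair comparison across temperatures should therefore match the next term as well. Write $M(\tau):=\mathbb EG_\tau$ at a fixed regular parameter.

**Proposition 2.** *Under the hypothesis of Theorem 2,*
$$\tfrac98M^{\rm conj}(2\tau/3)=M^{\rm hard}(\tau)+O(\tau^4),\qquad \operatorname{Cov}\big(\tfrac98G^{\rm conj}_{2\tau/3}\big)=\frac{27}{8\kappa}\operatorname{Cov}\big(G^{\rm hard}_\tau\big)+O(\tau^2).$$
*If $K=2$, then also*
$$M^{\rm conj}(\tau/\sqrt2)=M^{\rm hard}(\tau)+O(\tau^6),\qquad \operatorname{Cov}\big(G^{\rm conj}_{\tau/\sqrt2}\big)=\frac{2\sqrt2}{\kappa}\operatorname{Cov}\big(G^{\rm hard}_\tau\big)+O(\tau^2).$$

For a unimodal link we have $\kappa\ge4$, so both factors are strictly less than one. For cross-entropy the covariance is reduced by factors of about 2.13 and 2.54.

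*Proof.* We have $\frac d{dr}\nabla f(rz)=g^{\rm conj}(rz)/r$, and locality gives $\nabla f(rz)\to e_{\arg\max z}$ as $r\to\infty$. Hence $g^{\rm hard}(z)=\int_1^\infty g^{\rm conj}(rz)\,dr/r$. By (5) we may take expectations inside the integral, which gives the exact identity
$$M^{\rm hard}(\tau)=\int_0^\tau M^{\rm conj}(r)\,\frac{dr}r.\tag{8}$$
By (3), $M^{\rm conj}(\tau)=\tau^2v_2+\tau^3v_3+O(\tau^4)$ for some vectors $v_2,v_3$. Both $M^{\rm hard}(\tau)$ and $\frac98M^{\rm conj}(2\tau/3)$ then equal $\tau^2v_2/2+\tau^3v_3/3+O(\tau^4)$.

If $K=2$, the function $\tilde F_1-\tilde F_2$ is odd in $u_1$. So (2) gives, for every admissible rule,
$$M(\tau)=\tau^2A\,b+\tau^4A_3\,b'+O(\tau^6),\qquad A_3:=\int_0^\infty u^3\gamma(u)\,du,\tag{9}$$
with $b$ and $b'$ independent of the rule. The integral in (8) divides these two terms by 2 and 4, and so does replacing $\tau$ by $\tau/\sqrt2$.

The covariance claims follow from $\operatorname{Cov}(G_\tau)=\tau B\Sigma+O(\tau^2)$ and $B^{\rm conj}=4B^{\rm hard}/\kappa$. ∎

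By (9), two binary rules with the same $A$ and $A_3$ have the same mean update up to $O(\tau^6)$. Finding the least noisy such rule is the classical problem of choosing a kernel to estimate a derivative (Gasser et al., 1985). We include the short argument.

**Proposition 3.** *Let $K=2$. Among admissible rules with given $A$ and $A_3$, the efficiency is largest for a multiple of the conjugate rule of the link with $\sigma'(u)\propto(r^2-u^2)_+$, where $r^2=7A_3/(3A)$. The maximum is $7r^3/30$. With the values of $A$ and $A_3$ of entropy minimization, this is less than $1.70\,\mathcal E^{\rm conj}$.*

*Proof.* Let $\gamma_*(u)=au(r^2-u^2)_+$. Its integrals are $A=2ar^5/15$, $A_3=2ar^7/35$ and $B=8a^2r^7/105$. The stated $r$ and a suitable $a$ therefore match the given values, and the efficiency is $7r^3/30$. Any competitor $\gamma$ is nonnegative on $(r,\infty)$, so
$$\int_0^\infty(\gamma^2-\gamma_*^2)\ge2\int_0^\infty\gamma_*(\gamma-\gamma_*)\ge2a\int_0^\infty u(r^2-u^2)(\gamma-\gamma_*)=0.$$
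For entropy minimization, $A_3=7\pi^4/30$, $r^2=49\pi^2/15$ and $\mathcal E^{\rm conj}=\pi^4/(\pi^2-6)$. The ratio is about $1.697$. ∎

## 6 (Fixed step size) Binary linear models

We now fix $\tau=1$ and take $h_w(x)=(w^\top x,0)$, as in Wang & Wibisono (2023). Algorithm 1 becomes
$$w_{t+1}=w_t+\frac\eta n\sum_{i=1}^n\gamma(w_t^\top x_{t,i})\,x_{t,i}.\tag{10}$$
For any $r>0$, the sequence $w_t/r$ follows Algorithm 1 at temperature $1/r$ with the same $\eta$. Growth of the norm therefore lowers the temperature. Write $\theta_t=w_t/\|w_t\|$ and $T_r=\min\{t:\|w_t\|\ge r\}$, and let $\mathrm{err}(w)=\Pr(y\,w^\top x<0)$.

### 6.1 The long-run law

**Theorem 3.** *Let $d\ge2$ and let $p$ be a positive Schwartz density. Fix an admissible rule, $\eta>0$, $n\ge1$ and $w_1\ne0$. There are a law $\nu$ on the unit sphere and a nonzero random vector $W^*$, whose laws depend only on $p$ and $\lambda$, such that:*

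*(a) $\theta_{T_r}$ converges in law to $\nu$ as $r\to\infty$;*

*(b) $w_t/(\eta At)^{1/3}$ converges in law to $W^*$ as $t\to\infty$;*

*(c) almost surely every unit vector is a limit point of $\theta_t$, and $\mathbb E\,\mathrm{err}(w_t)\to1/2$.*

*In particular, consider a loss as in Theorem 2, with step size $\eta$ for conjugate labels and $2\eta/\kappa$ for hard labels. Then $t^{-1/3}w^{\rm conj}_t$ and $t^{-1/3}w^{\rm hard}_{\lfloor\kappa t\rfloor}$ have the same limit in law.*

Part (c) says that with a fixed step size every admissible rule eventually forgets the source model. Press et al. (2023) observed failures of this kind in long runs of test-time adaptation.

*Proof.* **Step 1: the limit process.** Here $U=\mathbb R^d\setminus\{0\}$, and
$$P(w)=\frac2{\|w\|}\int_{w^\perp}p(x)\,dx,\qquad\Sigma(w)=\frac2{\|w\|}\int_{w^\perp}xx^\top p(x)\,dx.$$
Both functions are even and homogeneous of degree $-1$. Also $\Sigma(w)w=0$, and $\Sigma(w)$ is positive definite on $w^\perp$. Since $w^\top\nabla P=-P$, Itô's formula gives
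$$d\|W_s\|^3=3V\big(W_s/\|W_s\|\big)\,ds,\qquad V:=P+\tfrac\lambda2\operatorname{tr}\Sigma.$$
On the sphere, $V$ is bounded above and away from zero. So $\|W_s\|$ increases strictly to infinity, and $W$ stays in $U$ for all time.

Following the time change of Lamperti (1972), let $\Theta_\ell$ be the direction of $W$ when its norm is $e^\ell$. This is a diffusion on the sphere with generator $\mathcal L/V$, where
$$\mathcal LF=-\nabla P\cdot\nabla F+\tfrac\lambda2\operatorname{tr}(\Sigma\nabla^2F)$$
and $F$ is extended homogeneously with degree zero. The generator is smooth and elliptic on a compact connected manifold, so the transition kernel $\Pi_\ell$ has a positive continuous density for $\ell>0$. By Doeblin's theorem there is a unique invariant law $\nu$, and
$$\sup_\theta\|\Pi_\ell(\theta,\cdot)-\nu\|_{\rm TV}\to0\quad\text{as }\ell\to\infty.\tag{11}$$

Now take a stationary version $(\Theta_\ell)_{\ell\in\mathbb R}$ and define
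$$s(\ell):=\int_{-\infty}^\ell\frac{e^{3v}}{V(\Theta_v)}\,dv,\qquad\overline W_{s(\ell)}:=e^\ell\Theta_\ell,\qquad W^*:=\overline W_1.$$
Reversing the time change shows that, from time $s(\log\delta)$ onward, $\overline W$ is the diffusion (6) started at norm $\delta$ with direction distributed as $\nu$. Moreover $s(\log\delta)\le C\delta^3$.

**Step 2: passage times.** Since $u\gamma(u)\ge0$, equation (10) gives
$$\|w_{t+1}\|^2-\|w_t\|^2\ge\frac{2\eta}n\,u\gamma(u)\ge0,\qquad u=w_t^\top x_{t,1}.$$
Fix $a$ with $\int_0^a\gamma>0$. The density of $\theta^\top x$ on $[0,a/\|w_1\|]$ is bounded below, uniformly over unit vectors $\theta$. Hence, for some $c_0>0$,
$$\mathbb E\big[\min\{\|w_{t+1}\|^2-\|w_t\|^2,\,1\}\mid w_t\big]\ge c_0/\|w_t\|.$$
The truncated increments with $t<T_r$ sum to at most $r^2+1$. Therefore
$$\mathbb E\,T_r\le Cr^3\qquad(r\ge1).\tag{12}$$
The increments of (10) have uniformly bounded conditional fourth moments. By (12), the probability that some increment before $T_r$ has norm above $\delta r$ is $O(\delta^{-4}r^{-1})$. Thus $\|w_{T_r}\|/r\to1$ in probability.

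**Step 3: part (a).** Theorem 1 allows any convergent sequence of starting points, so it also allows starting points that converge in law. First passage through the unit sphere is almost surely a continuous functional of $W$, because $\|W\|$ is strictly increasing. This gives the following fact.

$(\ast)$ *If the starting point of (10), divided by $r$, converges in law to $e^{-L}\theta$ with $\theta\sim\nu'$ and $L>0$, then $\theta_{T_r}$ converges in law to $\nu'\Pi_L$.*

Fix $L$. Every sequence $r\to\infty$ has a subsequence along which the direction at time $T_{re^{-L}}$ converges in law, to $\nu'$ say. By Step 2, the strong Markov property and $(\ast)$, the law of $\theta_{T_r}$ converges to $\nu'\Pi_L$ along that subsequence. Since $L$ is arbitrary, (11) forces every limit law of $\theta_{T_r}$ to be $\nu$.

**Step 4: part (b).** Set $r=(\eta At)^{1/3}$, so that the time step of the chain $w/r$ is $\varepsilon=1/t$. Restart this chain at $T_{\delta r}$. By part (a), Step 2 and Theorem 1, the restarted chain converges in law to $\overline W_{s(\log\delta)+\,\cdot}$.

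The point $w_t/r$ is the value of the restarted chain at time $1-T_{\delta r}/t$. By (12) and Markov's inequality, this time lies in $[1-\delta^2,1]$ with probability $1-O(\delta)$. For a bounded Lipschitz function $F$ it follows that
$$\limsup_{t\to\infty}\big|\mathbb EF(w_t/r)-\mathbb EF(W^*)\big|\le C\delta+C\,\mathbb E\min\Big\{1,\sup_{|s-1|\le C\delta^2}\|\overline W_s-\overline W_1\|\Big\}.$$
The right side tends to zero with $\delta$, since $\overline W$ is continuous.

**Step 5: part (c).** Let $O$ be a nonempty open subset of the sphere. By $(\ast)$ and compactness, from every $w$ of large enough norm the direction at the first passage of $e\|w\|$ lies in $O$ with probability at least $\frac12\min_\theta\Pi_1(\theta,O)>0$. The norm tends to infinity by (12). The conditional Borel–Cantelli lemma then gives infinitely many visits to $O$. Applying this to a countable base of open sets proves the first claim.

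The generator commutes with $\theta\mapsto-\theta$, so $W^*$ has a symmetric law. The function $\mathrm{err}$ is continuous on $U$, is invariant under positive scaling, and satisfies $\mathrm{err}(w)+\mathrm{err}(-w)=1$. Part (b) now gives the second claim.

For the last statement of the theorem, the two runs have the same $\lambda$, and $(2\eta/\kappa)A^{\rm hard}\cdot\kappa t=\eta A^{\rm conj}t$. ∎

### 6.2 A separation under Gaussian model

Let $y$ be uniform on $\{\pm1\}$ and let $x\sim\mathcal N(y\mu,I_d)$, with $\rho:=\|\mu\|>0$. Other noise variances reduce to this case by rescaling $x$, $w$ and $\eta$. For a unit vector $\theta$, put $m=\mu^\top\theta$ and $q=\rho^2-m^2$. The error is $\Phi(m)$, where $\Phi$ is the upper tail of the standard normal law. Let $\varphi$ be the standard normal density.

**Proposition 4.** *(a) With respect to the uniform measure on the sphere, the law $\nu$ has density proportional to*
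$$\big(2+\lambda(d-1+q)\big)\,(1+q)^{-d/2-1/\lambda}.$$

*(b) Fix $\rho$, $n$ and $\alpha>0$, and set $\eta=\alpha n/d$. Start (10) from a source model with norm $R$ and a fixed value $m=m_0\in(0,\rho]$. Then*
$$\lim_{\ell\to\infty}\ \lim_{d\to\infty}\ \lim_{R\to\infty}\ \mathbb E\,\mathrm{err}\big(w_{T_{Re^\ell}}\big)=\Phi\left(\sqrt{\Big(\rho^2-\frac{\alpha B}{2A}\Big)_+}\,\right).$$

*Proof.* Let $\mu_\perp=\mu-m\theta$, so that $\|\mu_\perp\|^2=q$. On the unit sphere,
$$P=2\varphi(m),\qquad-\nabla P=2\varphi(m)(\theta+m\mu_\perp),\qquad\Sigma=2\varphi(m)\big(I-\theta\theta^\top+\mu_\perp\mu_\perp^\top\big).$$
Thus $V=\varphi(m)\big(2+\lambda(d-1+q)\big)$. The function $\mu^\top w/\|w\|$ has gradient $\mu_\perp$ at $\theta$, and its Hessian restricted to $\theta^\perp$ is $-mI$. For functions of $m$ we obtain
$$\mathcal LF=\varphi(m)\Big[\lambda q(1+q)F''+m\big(2q-\lambda(d-1+q)\big)F'\Big].\tag{13}$$

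(a) Put $k(m)=q^{(d-3)/2}(1+q)^{-d/2-1/\lambda}$. Using $dq/dm=-2m$, one checks that (13) can be written as
$$\mathcal LF=\frac{\lambda\varphi}{k}\,\big(k\,q(1+q)F'\big)'.$$
Under the uniform measure, $m$ has density proportional to $q^{(d-3)/2}$. Under the proposed law it therefore has density proportional to $kV/\varphi$.

The generator and the proposed law are invariant under the orthogonal maps that fix $\mu$. By averaging over these maps, it suffices to test invariance on smooth functions on the sphere that depend only on $m$. Such a function has zero gradient at the poles, so $F'$ is bounded. The integral of $\mathcal LF/V$ against the proposed law is a multiple of $\big[kq(1+q)F'\big]_{-\rho}^{\rho}$, which vanishes because $d\ge2$. The proposed law is thus invariant, and it equals $\nu$ by uniqueness.

(b) By $(\ast)$, the innermost limit is $\mathbb E\,\Phi(m_\ell)$, where $m_\ell=\mu^\top\Theta_\ell$. Put $\beta=\alpha B/(2A)$, so that $\lambda=2\beta/d$. By (13), the drift of $m_\ell$ is
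$$\frac{m\,(\rho^2-\beta-m^2)}{1+\beta}+O(1/d),$$
and its quadratic variation grows at rate $O(1/d)$. Both estimates are uniform on $[-\rho,\rho]$. By Doob's and Gronwall's inequalities, as $d\to\infty$ the process converges in probability on bounded intervals to the solution of
$$\dot m=\frac{m\,(\rho^2-\beta-m^2)}{1+\beta},\qquad m(0)=m_0>0.$$
This solution tends to $\sqrt{(\rho^2-\beta)_+}$ as $\ell\to\infty$. ∎

As $\alpha\to0$, the error in (b) tends to the Bayes error for every rule. It reaches $1/2$ at the critical value $\alpha=2\rho^2A/B$. Under logistic loss this value is $\kappa/2\approx3.59$ times larger for conjugate labels than for hard labels. Under exponential loss it is $3\pi/4\approx2.36$ times larger.

For example, take the error levels used in the simulations of Wang & Wibisono (2023), with Bayes error 10% and source error 20%. Under logistic loss, at the critical step size of hard labels, the limiting error is 50% for hard labels and about 13.8% for conjugate labels.

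## 7 Limitations and outlooks

At low temperature, all admissible pseudo-labels drive the same diffusion and differ only in sample cost, and that cost can be computed from the loss alone. The results have four main limitations.

First, they are asymptotic. We do not estimate how small the temperature must be for a given network, we make no claim at high temperature, and we report no experiments. Second, Theorem 1 follows a trajectory only while it stays in the regular set. Appendix B relaxes this condition for smooth networks. For a large ReLU network the exit time may be short, although the comparison of means and covariances in Propositions 1 and 2 holds at every regular parameter. Third, lowering the density on the boundary need not lower the error on arbitrary data, and we prove that it does only under Gaussian model. Finally, square loss violates locality, and we do not treat methods that couple the samples in a batch or use momentum.

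A natural next question is how the exchange rate behaves when the number of classes grows as the temperature falls, so that many logits compete at once.

## A Derivations for Table 1

Let $\hat y$ be the softmax of $z$, and let class 1 have the largest logit. The three cross-entropy rules are
$$g^{\rm hard}=e_1-\hat y,\qquad g^{\rm robust}=\hat y_1(e_1-\hat y),\qquad g^{\rm conj}_j=\hat y_j\,(z_j-\hat y^\top z).$$
Symmetry and self-reinforcement are immediate.

For locality, normalize $z_1=0$ and let $z_k=-D$ be the smallest logit. Removing class $k$ changes $\hat y$ by at most $2e^{-D}$ in $\ell_1$ norm, and it changes $f$ by at most $e^{-D}$. Since $|z_j|\le D$ for all $j$, each of the three rules changes by $O((1+D)e^{-D})$. The same holds for the entropy $H=f-\hat y^\top z$.

For exponential loss, the self-training losses are $e^{-|u|}$ and $\operatorname{sech}u$ (Wang & Wibisono, 2023), and admissibility is immediate. Their logistic loss has profiles $2\gamma(2u)$, with $\gamma$ as in the cross-entropy rows. This rescaling does not affect any ratio between rules.

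All integrals below are over $(0,\infty)$. We use $\sigma'=\sigma(1-\sigma)$ and the standard values
$$\int(1-\sigma)=\log2,\qquad\int u(1-\sigma)=\frac{\pi^2}{12},\qquad\int u^3(1-\sigma)=\frac{7\pi^4}{120}.$$
Integration by parts gives the values of $A$ and $A_3$. Next,
$$\int(1-\sigma)^2=\int(1-\sigma)-\int\sigma'=\log2-\tfrac12,\qquad\int(\sigma')^2=\int_{1/2}^1v(1-v)\,dv=\tfrac1{12}.$$
For the conjugate rule, multiply the identity $(\operatorname{sech}^2v)''=4\operatorname{sech}^2v-6\operatorname{sech}^4v$ by $v^2$ and integrate. This gives $2=\pi^2/3-6\int v^2\operatorname{sech}^4v$. Since $\sigma'(u)=\frac14\operatorname{sech}^2(u/2)$,
$$B^{\rm conj}=\frac12\int v^2\operatorname{sech}^4v\,dv=\frac{\pi^2-6}{36}.$$
For the conjugate rule of exponential loss, $A=\int\operatorname{sech}u=\pi/2$ and $B=\int\operatorname{sech}^2u\tanh^2u=1/3$.

## B Proof of Lemma 1 and properties of the regular set

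*Proof of Lemma 1.* For a linear model, use one chart with $\chi=1$ and $S=\{1,\dots,K\}$. By regularity, $z_S$ can be completed to affine coordinates on $\mathbb R^d$ that depend smoothly on $w$. In these coordinates $Q(J)p$ is a Schwartz function, smoothly in $w$. Integrating out the other coordinates proves (b).

For a network, fix a regular $w_0$ and a cell $\alpha$. Let $D_\alpha(w)$ be the intersection of the closed cell with $\operatorname{supp}p$. Take $x_0\in D_\alpha(w_0)$, with its sets $I$ and $S$. By regularity, the functions $z_S$ (computed from $h^\alpha$) and $(a_{\alpha,i})_{i\in I}$ can be completed by linear functions to a coordinate system at $x_0$. By the inverse function theorem, these are coordinates on a ball around $x_0$ for all $w$ near $w_0$, and the inverse map is jointly smooth.

Shrink the ball and the neighborhood of $w_0$ so that the constraints outside $I$ remain positive and (a) holds. Within the ball, the open cell is then $\{a_{\alpha,i}>0\ \forall i\in I\}$. In the new coordinates this condition does not depend on $w$ or $z_S$.

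Cover the compact set $D_\alpha(w_0)$ by finitely many such balls. Choose a smooth subordinate partition of unity on a neighborhood of $D_\alpha(w_0)$. By compactness, that neighborhood contains $D_\alpha(w)$ for all $w$ near $w_0$. Let the weights $\chi$ be these functions multiplied by the indicator of the open cell, and repeat the construction for every $\alpha$. Cell boundaries lie in coordinate hyperplanes and have probability zero, so the weights sum to one almost surely.

After the change of variables, the density in (b) is the integral of a smooth, compactly supported function over a fixed product of half-lines and lines. It is therefore smooth in $(w,z)$ and compactly supported in $z$. ∎

**Openness.** For linear models this is clear. For networks, let irregular parameters converge to $w$. Pass to a subsequence along which the witnessing data $(\alpha,I,S,k)$ are constant and the witnessing points converge. At the limit point the active sets contain $I$ and $S$, and the linear dependence persists. So $w$ is irregular.

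**Full measure.** Fix $(\alpha,I,S,k)$ and all parameters other than the biases. Consider the map from $x$ and the biases to the values $a_{\alpha,i}$ for $i\in I$ and $h^\alpha_j-h^\alpha_k$ for $j\in S\setminus\{k\}$. Its derivative with respect to the corresponding biases is triangular with diagonal entries $\pm1$, so the map is a submersion. By the parametric form of Sard's theorem, zero is a regular value of the map in $x$ for almost every choice of biases. There are finitely many choices of $(\alpha,I,S,k)$, so almost every parameter is regular.

**A weaker condition for smooth networks.** With one cell, regularity can be replaced by the following open condition, which allows the decision boundary to change topology. At each $x\in\operatorname{supp}p$ and for each nonzero $\xi\in\mathbb R^S_0$, the function $\xi^\top z_S$ has either a nonzero gradient in $x$ or a Hessian in $x$ of rank at least $2K+10$.

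To see this, take a smooth partition of unity with small supports. The Fourier transform of the measure in Lemma 1(b) is $\int e^{i\xi^\top z_S}\chi\,Q(J)\,p\,dx$. An oscillatory integral decays faster than any power of $\|\xi\|$ when its phase has no critical point. It is $O(\|\xi\|^{-N/2})$ when the Hessian of the phase is nondegenerate in $N$ of the variables. Both bounds are locally uniform in parameters (Hörmander, 1983, Section 7.7).

By compactness of the set of directions $\xi$, the $w$-derivatives of order $j\le5$ of the transform are $O(\|\xi\|^{j-K-5})$. Since $\dim\mathbb R^S_0\le K-1$, Fourier inversion gives a compactly supported density of class $C^5$ in $(w,z)$. Sections 4 and 5 use no more than five derivatives, so their conclusions hold under this condition, with $P$ and $\Sigma$ of class $C^5$.
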